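# Fairness and Worst-Case Order-Optimal Session Delay for Heterogeneous Networks with I.I.D. Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider flow control, routing, and resource allocation in the multi-hop model of Neely, Modiano, and Li. Sources are backlogged, data is divisible, and utilities are non-negative and concave. Channel states are i.i.d. over slots, with an unknown distribution and arbitrary dependence between links. Their theorem trades an $O(1/V)$ utility gap for $O(V)$ total backlog. We strengthen it to a guarantee for each session. For $\epsilon\le1/2$, our policy supports a $1-\epsilon$ fraction of an optimal rate vector with total backlog $O(1/\epsilon)$. Every session whose routes have at most $H$ hops has long-run average delay $O(H\log(1/\epsilon)/(\epsilon\beta))$. Here $\beta$ is a fraction of peak rate that a given scheduling rule offers, on average, to every link. The implied constant does not depend on the number of nodes, the number of sessions, or the session's rate. For small $\epsilon$ and $\beta$ and even $H$, we construct networks in which every causal lossless policy needs delay of this order, logarithm included. The average delay bound extends to indivisible packets when $\beta$ is known and reservations are computed centrally.**

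***Index Terms*—End-to-end delay, fairness, flow control, queueing analysis, stochastic optimization, wireless networks.**

## I. Introduction

A network with wired and wireless links is shared by sessions of very different rates and path lengths. A fair share of throughput is of little use to a session whose data arrives late, and a network-wide average says little about a small session. This paper asks what delay can be promised to every session when throughput is within a factor $1-\epsilon$ of the fair operating point.

We use the model of Neely, Modiano, and Li [1]. There are $N$ nodes and $L$ directed links, and time is slotted. The channel state $S(t)$ takes finitely many values and is i.i.d. over slots. Its distribution is unknown, and the links may be arbitrarily dependent within a slot. After observing $S(t)$, the controller chooses link rates $\mu(t)$ from a compact set $\Gamma_{S(t)}\subset\mathbb R_+^L$. Each *session* $i$ is a source-destination pair with a utility $g_i$. With $\Lambda$ denoting the capacity region, the fair operating points solve

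$$\text{Maximize: } g(r)=\sum_i g_i(r_i)\qquad\text{Subject to: } r\in\Lambda. \tag{1}$$

Let $g^*$ be the optimal value. Let $\bar r(t)$ be the vector of expected admission rates averaged over the first $t$ slots, and let $\overline U$ be the lim sup of the time average expected total backlog. Theorem 2 of [1] combines flow control with the backpressure rule of [2]. For backlogged sources and any $V>0$, it gives

$$\liminf_{t\to\infty}g(\bar r(t))\ge g^*-\frac{BN}{V},\qquad \overline U\le\frac{BN+VG_{max}}{2\mu_{sym}}. \tag{2}$$

Here $BN$ is a sum over nodes of squared peak rates, and $G_{max}$ is the largest utility of one slot's admissions. The value $\mu_{sym}$ is the largest rate that can be injected into all node-destination queues at once.

Later work improves the dependence on $V$ under further assumptions. Logarithmic delay is obtained for a class of one-hop networks in [3]. Polylogarithmic delay is obtained in [4]–[6] when the dual function has a sharp optimum and a small fraction of the data may be dropped or left behind. The tradeoff disappears for constant channels in [7]. The constants in these results depend on the network. Backpressure backlog can grow quadratically in the hop count [8], and per-session delay is controlled through buffer sizes and minimum rates in [9].

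The closest earlier results give each session a delay linear in its hop count. Jagabathula and Shah [10] and Huang, Lin, and Wang [11] do so for static channels with local interference, at the cost of a constant fraction of capacity. Walton [12] gives route delays at full capacity for a static, continuous bandwidth sharing model. Service guarantees for tree backhaul networks are studied in [13]. For one path with given independent servers, moment generating function bounds linear in the hop count appear in [14], [15].

Our main contribution is a per-session delay bound for the general model of [1], at a $1-\epsilon$ fraction of the fair rates, together with a matching worst-case converse. To our knowledge, neither was previously known. The same policy retains the $[O(1/V),O(V)]$ tradeoff of (2) with $V=1/\epsilon$. The optimality is in the worst case: for a fixed network satisfying the assumptions of [3]–[7], those results have better dependence on $\epsilon$.

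Several ingredients are standard. Rates are planned with link prices [16] and the drift method of [1]. Real traffic is a thinned copy of virtual traffic, as in [8]. Links are divided proportionally, as in [17], and rare failures go to a clean-up mechanism, as in [18]. The new parts are two delay lemmas that allow arbitrary dependence between links, and the converse.

Section II gives an example. Section III states the algorithm and its performance, and Section IV gives the proofs. Section V treats arbitrary input rates and indivisible packets. Section VI discusses distributed implementation.

## II. Shared Trunk Example

Suppose $K$ sessions leave one node and cross a trunk of $H$ non-interfering links. Each trunk link has rate 1 with probability $1/2$ and rate 0 otherwise. Each session then reaches its own destination over a wired link of rate $1/K$. Let $g_i(r)=r$, so that $g^*=1/2$.

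Here $BN\ge H$ and $G_{max}\ge1$. There are $KH$ queues upstream of the last trunk link, so $\mu_{sym}\le1/(2KH)$. To certify utility $(1-\epsilon)g^*$ from (2), one needs $V\ge2H/\epsilon$. The backlog bound is then at least $2KH^2/\epsilon$. Theorem 1 below gives $300(H+2)/\epsilon$ for every $K$, and also bounds the delay of each session.

Interference introduces a second effect. Suppose a fast intermittent link feeds a slow link that must be busy in all but an $\epsilon$ fraction of slots. Suppose also that the fast link is scheduled only once per $1/\epsilon$ slots. Then the slow link needs a reserve that outlasts about $\log(1/\epsilon)$ consecutive failures of the fast link. Theorem 2 shows that adaptive scheduling cannot always avoid this cost.

## III. Control of Heterogeneous Networks

### A. Routes, Capacity, and Delay

The network starts empty, sources always have data, and data is divisible. Data admitted or received in slot $t$ can be transmitted from slot $t+1$. Utilities are continuous, non-negative, non-decreasing, and concave. Node $n$ admits at most $R_n^{max}$ per slot, where $R_n^{max}$ is at least its largest total outgoing rate. Without loss of generality, every channel state has positive probability and every link $l$ has a positive peak rate $\mu_l^{max}$. Logarithms are natural.

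Session $i$ has a nonempty set $\mathcal P_i$ of permitted routes. These are simple paths with at most $H_i$ links. For route rates $x=(x_P)\ge0$, define the session rates and link loads

$$r_i(x)=\sum_{P\in\mathcal P_i}x_P,\qquad y_l(x)=\sum_{P\ni l}x_P .$$

Let $\overline\Gamma=\sum_s\Pr[S(t)=s]\operatorname{conv}(\Gamma_s)$ be the compact convex set of achievable mean link rates. Then

$$\Lambda=\{r(x): x\ge0,\ y(x)\le\bar\mu\text{ for some }\bar\mu\in\overline\Gamma\}.$$

If $\mathcal P_i$ contains every simple path allowed by the routing constraints of [1], this is the region of [1, Theorem 1], by flow decomposition. Smaller route sets impose hop limits, and (1) is then solved within those limits.

A *background rule* is a fixed, possibly randomized, rule that chooses a vector in $\Gamma_{S(t)}$ from $S(t)$ alone and has mean $b_l>0$ on every link. One always exists and needs no statistics: pick a link uniformly at random and maximize its rate. Fix a background rule and define

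$$\beta_i=\min_{P\in\mathcal P_i}\min_{l\in P}\frac{b_l}{\mu_l^{max}},\qquad \beta=\min_l\frac{b_l}{\mu_l^{max}},\qquad \mu_{sum}=\max_{\bar\mu\in\overline\Gamma}\sum_l\bar\mu_l .$$

For local interference, $\beta$ need not shrink as the network grows (Section VI). When all links conflict, it can be of order $1/L$.

The *delay* of a bit is its delivery slot minus its admission slot. Consider the session $i$ data admitted before time $t$, whose expected amount is $t\bar r_i(t)$. Let $D_i(t)$ be its expected total delay, and let $A_i(t,d)$ be the expected amount of it with delay greater than $d$.

### B. Dynamic Control for Infinite Demand

Let $\mu^*(s,Z)$ maximize $\sum_lZ_l\mu_l$ over $\Gamma_s$, with ties broken lexicographically. Frame 0 is a single idle slot, and frame $k\ge1$ has $k^2+k$ slots.

*Plan and Replay Algorithm (PAR), frame $k$:*

- *Planning.* Let $S_1,\dots,S_k$ be the first $k$ channel states of frame $k-1$. Set the link prices $Z(1)=0$. For $j=1,\dots,k$, choose $x(j)\ge0$, subject to the limits $R_n^{max}$, to maximize
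$$\sqrt k\,g(r(x))-2Z(j)\cdot y(x). \tag{3}$$
Then set $Z(j+1)=\max[Z(j)+y(x(j))-\mu^*(S_j,Z(j)),0]$. The *plan* is $\hat x=\frac1k\sum_jx(j)$.

- *Flow Control and Routing.* In each of the first $k^2$ slots, admit $a_P=(1-\epsilon)\hat x_P$ on route $P$. Admit nothing in the last $k$ slots. Write $f_l=\sum_{P\ni l}a_P$.

- *Resource Allocation.* In every slot, independently choose one of three modes.
  1. With probability $1-\epsilon/2$, draw $j$ uniformly from $\{1,\dots,k\}$ and use $\mu^*(S(t),Z(j))$.
  2. With probability $\epsilon/4$, use the background rule.
  3. With probability $\epsilon/4$, use the background rule for leftover data only.

- *Scheduling.* In modes 1 and 2, route $P$ receives the fraction $a_P/f_l$ of the rate of each link $l\in P$ and is served FIFO. Data undelivered at the end of the frame becomes *leftover*. It keeps its route and is served in mode 3, oldest frame first.

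### C. Intuitive Description of the Policy

Under backpressure, queued data also serves as the price signal, so accurate prices require long queues. In PAR the prices are counters, and they can grow without delaying any data.

Replaying a randomly chosen old price makes the link rates i.i.d. within a frame. Their means nearly cover the planned loads. Thinning and the background rule then give link $l$ spare capacity of order $\epsilon(f_l+b_l)$. Each route's service is proportional to its rate, so that rate cancels from its delay.

### D. Algorithm Performance

**Theorem 1.** *Under the assumptions of Section III-A, let channel states be i.i.d. over slots and let $0<\epsilon\le1/2$. Then PAR discards no admitted data and has the following properties.*

*(a) Every limit point of $\bar r(t)$ equals $(1-\epsilon)r^*$ for some solution $r^*$ of (1). In particular, $\liminf_t g(\bar r(t))\ge(1-\epsilon)g^*$.*

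*(b) For every session $i$, every $t$, and every integer $d\ge0$,*

$$D_i(t)\le\frac{96H_i\log(64/\epsilon)}{\epsilon\beta_i}\;t\bar r_i(t)+C_0, \tag{4}$$

$$A_i(t,d)\le(64/\epsilon)^{H_i}e^{-\epsilon\beta_id/64}\;t\bar r_i(t)+C_0. \tag{5}$$

*The finite start-up constant $C_0$ depends on the network and on $\epsilon$, but not on $t$ or $d$.*

*(c) The total backlog satisfies $\overline U\le300\,\mu_{sum}/(\epsilon\beta)$.*

For a session with positive long-run rate, the coefficient in (4) bounds its long-run average delay. The next theorem shows that, over general networks, this coefficient can be improved only by a constant factor.

**Theorem 2.** *Let $0<\epsilon\le1/400$, let $0<\beta\le1/4$, and let $H\ge2$ be even. There is a network with integer link rates, utilities $g_i(r)=r$, one $H$-hop route per session, and a background rule with parameter $\beta$, for which the following holds. Every causal policy that discards no admitted data and achieves $\liminf_tg(\bar r(t))\ge(1-\epsilon)g^*$ has*

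$$\overline U\ge\frac{H\log(1/\epsilon)}{520\,\epsilon\beta}\;g^*. \tag{6}$$

*This holds even if the policy knows the channel distribution.*

In this network $g^*$ is the largest total throughput. By Little's law, the coefficient of $g^*$ in (6) is therefore a lower bound on average delay.

## IV. Performance Analysis

### A. Delay Along a Route With Dependent Links

**Lemma 1.** *Let $0<\delta\le1/8$, $0<\beta\le1$, $f>0$, and $b\ge\beta\mu^{max}$. Let $\nu\in[0,\mu^{max}]$ be random with*

$$\mathbb E\nu\ge f+\delta(f+b). \tag{7}$$

*Define*

$$\theta=\frac{\delta\beta}{8},\quad \rho=\min\{1,\delta(1+b/f)\},\quad X=\frac{(1+\rho)\nu}{\mathbb E\nu},\quad \xi=\theta(1+\delta/2-X).$$

*Then $X\le\nu/f$, $-\theta\rho\le\mathbb E\xi\le0$, and $\mathbb Ee^{2\xi}\le1$.*

*Proof:* By (7), $\mathbb E\nu\ge(1+\rho)f$, which gives the first claim. The second follows from $\mathbb EX=1+\rho$ and $\rho\ge\delta$.

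We next show that $X\le2\rho/(\delta\beta)$. If $\rho=1$, this follows from $\mathbb E\nu\ge\delta\beta\mu^{max}$. If $\rho<1$, then $X\le\mu^{max}/f\le b/(\beta f)\le\rho/(\delta\beta)$.

Hence $\mathbb EX^2\le4\rho/(\delta\beta)=\rho/(2\theta)$. Using $e^{-z}\le1-z+z^2/2$ for $z\ge0$,

$$\mathbb Ee^{-2\theta X}\le1-2\theta(1+\rho)+\theta\rho\le e^{-2\theta(1+\delta/2)}.\qquad\square$$

**Lemma 2.** *Let $\xi_0,\dots,\xi_{n-1}$ be independent copies of $\xi$, and let $G=\max_{0\le u\le v\le n}\exp\sum_{j=u}^{v-1}\xi_j$. Then $\mathbb EG\le3+2n\theta\rho$.*

*Proof:* Let $w_0=0$ and $w_{j+1}=\max[w_j+\xi_j,0]$, so that $G=\max_je^{w_j}$. Put $p_j=w_{j+1}-w_j-\xi_j\ge0$.

By time reversal, $w_n$ has the law of the maximum of the partial sums of the $\xi_j$. The supermartingale maximal inequality gives $\Pr[w_n\ge z]\le e^{-2z}$. Thus $\mathbb Ew_n\le1/2$, and $\mathbb E\sum_{j<n}p_j\le1/2+n\theta\rho$.

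Since $1\le e^{-2p}+2p$, we have $e^{2w_{j+1}}\le e^{2(w_j+\xi_j)}+2p_j$. Hence $e^{2w_j}-2\sum_{u<j}p_u$ is a supermartingale. Stopping it when $e^{w_j}$ first reaches $z$ gives

$$\Pr[G\ge z]\le\kappa/z^2,\qquad \kappa=2+2n\theta\rho.$$

Integrating $\min\{1,\kappa/z^2\}$ over $z>0$ gives $\mathbb EG\le2\sqrt\kappa\le1+\kappa$. □

**Lemma 3 (Route Delay).** *Consider $h$ initially empty FIFO queues in series, with one unit of input per slot. Queue $l$ can send $\nu_l(t)/f_l$ in slot $t$. Suppose the vectors $(\nu_1(t),\dots,\nu_h(t))$ are i.i.d. over $t$, and each coordinate satisfies the hypotheses of Lemma 1 with common $\delta$ and $\beta$. Let*

$$\Theta=\sum_{l=1}^h\log(8\rho_l/\delta).$$

*Then the delay $\Delta$ of the last bit admitted in any given slot satisfies*

$$\Pr[\Delta>d]\le e^{\Theta-\theta d}\quad(d=0,1,\dots),\qquad \mathbb E\Delta\le\frac{3\Theta}{2\theta}. \tag{8}$$

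*Proof:* Let $F_l(t)$ be the amount sent by queue $l$ before slot $t$, with $F_0(t)=t$. Then

$$F_l(t+1)=\min\{F_l(t)+\nu_l(t)/f_l,\ F_{l-1}(t)\}.$$

The lag $T_l(t)=t-F_l(t)$ therefore satisfies $T_l(0)=0$ and

$$T_l(t+1)\le\max\{T_l(t)+1-X_l(t),\ T_{l-1}(t)+1\}. \tag{9}$$

Let $\gamma=\theta\delta/2$, so that $\xi_l(t)=\gamma+\theta(1-X_l(t))$. Define

$$Y_l(t)=\max_{0\le u\le t}e^{\gamma u+\theta T_l(u)},\qquad G_l(w,t)=\max_{w\le u\le v\le t}\exp\sum_{\tau=u}^{v-1}\xi_l(\tau).$$

Unrolling (9) gives

$$Y_l(t)\le e^{\theta+\gamma}\max_{0\le u\le t}Y_{l-1}(u)\,G_l(u,t).$$

The first factor in the maximum is non-decreasing in $u$, and the second is non-increasing. Writing the first as a sum of its increments, with $Y_{l-1}(-1)=0$, we obtain

$$Y_l(t)\le e^{\theta+\gamma}\sum_{w=0}^t\big[Y_{l-1}(w)-Y_{l-1}(w-1)\big]\,G_l(w,t). \tag{10}$$

The increment at $w$ depends only on slots before $w$, while $G_l(w,t)$ depends only on slots from $w$ on. They are independent, whatever the dependence between links. Lemma 2 and summation by parts give

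$$\mathbb EY_l(t)\le e^{\theta+\gamma}\Big[3\,\mathbb EY_{l-1}(t)+2\theta\rho_l\sum_{w=0}^{t-1}\mathbb EY_{l-1}(w)\Big].$$

Suppose $\mathbb EY_{l-1}(w)\le Ce^{\gamma w}$ for all $w$. Note that $\sum_{w<t}e^{\gamma w}\le e^{\gamma t}/\gamma$ and $\theta+\gamma\le1/32$. Therefore

$$\mathbb EY_l(t)\le e^{1/32}(3+4\rho_l/\delta)\,Ce^{\gamma t}\le(8\rho_l/\delta)\,Ce^{\gamma t}.$$

Since $Y_0(t)=e^{\gamma t}$, induction on $l$ yields $\mathbb Ee^{\theta T_h(t)}\le e^\Theta$ for all $t$.

If data admitted in slot $t$ has delay greater than $d$, then $F_h(t+1+d)<t+1$, so $T_h(t+1+d)>d$. Markov's inequality gives the tail bound. Summing it gives $\mathbb E\Delta\le1+(\Theta+1)/\theta$. This is at most $3\Theta/(2\theta)$, because $\Theta\ge\log8$ and $\theta\le1/64$. □

A union bound over $u$, as in [14], would cost a factor $\log(1/\epsilon)$ at every link. Step (10) confines that factor to lightly loaded links, which is what gives Theorem 1(c).

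### B. A Near-Optimal Plan

Given the planning of frame $k$, the mean rate of link $l$ in mode 1 is

$$m_l=\frac1k\sum_{j=1}^k\sum_s\Pr[S(t)=s]\,\mu_l^*(s,Z(j)).$$

Note that $m\in\overline\Gamma$. Call the plan *good* if $y_l(\hat x)\le m_l+\epsilon b_l/8$ for all $l$. In this subsection and the next, implied constants may depend on the network and on $\epsilon$.

**Lemma 4.** *The plan of frame $k$ satisfies*

$$\mathbb Eg(r(\hat x))\ge g^*-O(k^{-1/2}),\qquad \mathbb Ey_l(\hat x)\le\mathbb Em_l+O(k^{-1/4}).$$

*It is good except with probability $O(e^{-ck})$, for some $c>0$.*

*Proof:* Write $\mu(j)=\mu^*(S_j,Z(j))$. Loads and rates are bounded, so there is a constant $B'$ with

$$\|Z(j+1)\|^2-\|Z(j)\|^2\le B'+2Z(j)\cdot[y(x(j))-\mu(j)]. \tag{11}$$

Let $x^*$ be feasible route rates attaining $g^*$. They obey the limits $R_n^{max}$. Since $S_j$ is independent of $Z(j)$,

$$\mathbb E[Z(j)\cdot\mu(j)\mid Z(j)]\ge Z(j)\cdot y(x^*).$$

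Comparing $x(j)$ with $x^*$ in (3), the expectation of the right side of (11) is at most $B'+\sqrt k\,[\mathbb Eg(r(x(j)))-g^*]$. Summing over $j$ and using concavity proves the first claim.

Comparing $x(j)$ with 0 in (3) gives $2Z(j)\cdot y(x(j))\le\sqrt k\,G_{max}$. Hence $\|Z(k+1)\|^2\le k(B'+\sqrt k\,G_{max})$ on every sample path. The price update then gives

$$y_l(\hat x)\le\frac1k\sum_j\mu_l(j)+\frac{Z_l(k+1)}k\le\frac1k\sum_j\mu_l(j)+O(k^{-1/4}).$$

Finally, $\sum_j\mu_l(j)-km_l$ is a sum of $k$ bounded martingale differences. Taking expectations proves the second claim, and Azuma's inequality proves the third. □

### C. Derivation of Theorem 1

*Rates.* The time average expected route rates, divided by $1-\epsilon$, form an average of the zero vector and the vectors $\mathbb E\hat x$ of the various frames. The weights of the zero vector and of each fixed frame tend to zero. By Lemma 4 and the convexity and compactness of $\overline\Gamma$, every limit point of $\bar r(t)/(1-\epsilon)$ lies in $\Lambda$. By Lemma 4, concavity, and continuity, its utility is at least $g^*$.

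Concavity and $g(0)\ge0$ give $g((1-\epsilon)r^*)\ge(1-\epsilon)g^*$. This proves (a).

*Good frames.* Condition on the history before frame $k$, and suppose the plan is good. Let $\nu_l(t)$ be the rate of link $l$ in modes 1 and 2, and zero in mode 3. The vectors $\nu(t)$ are i.i.d. during the frame, and

$$\mathbb E\nu_l=\Big(1-\frac\epsilon2\Big)m_l+\frac\epsilon4b_l\ \ge\ \Big(1-\frac\epsilon2\Big)y_l(\hat x)+\frac\epsilon8b_l\ \ge\ f_l+\frac\epsilon8(f_l+b_l). \tag{12}$$

Take $P\in\mathcal P_i$ with $a_P>0$, and measure its data in units of $a_P$. Until the frame ends, this data moves exactly as in Lemma 3, because later input does not affect it under FIFO. The parameters are $\delta=\epsilon/8$ and $\theta=\epsilon\beta_i/64$, and

$$\Theta_P=\sum_{l\in P}\log\min\{64/\epsilon,\ 8(1+b_l/f_l)\}\le H_i\log(64/\epsilon). \tag{13}$$

*Failures.* Let $E_k$ be the event that the plan is not good or that frame $k$ produces leftover data. Lemma 4 and (8) with $d=k$ give $\Pr[E_k]=O(e^{-c'k})$ for some $c'>0$.

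At most $a=O(k^3)$ data is admitted in frames $1,\dots,k$. Divide the time after frame $k$ into rounds, each ending once every link has been offered more than $a$ in mode 3. By Wald's identity, a round has expected length $O(k^3)$.

Routes are simple, so no link ever carries more than $a$ of this data. The data also has priority over later leftovers. Hence all of it that remains advances at least one hop per round, and $N$ rounds deliver it.

Frame $k$ admits $O(k^2)$ data. The expected amount and the expected total delay of its data on $E_k$ are therefore $O(k^5e^{-c'k})$. Let $C_0$ bound the sums of these quantities over $k$.

*Delay and backlog.* Outside $E_k$, the plan is good and the delays equal those in Lemma 3. Since $a_P$ is fixed before the frame begins, we may multiply (8) by $a_P$, sum over routes and slots, and take expectations. With (13) and $3/(2\theta)=96/(\epsilon\beta_i)$, this proves (b).

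Under a good plan, the expected total delay that Lemma 3 assigns to one slot's admissions is at most

$$\frac{96}{\epsilon\beta}\sum_Pa_P\Theta_P\le\frac{96}{\epsilon\beta}\sum_{l:f_l>0}f_l\log\big[8(1+b_l/f_l)\big]\le\frac{96}{\epsilon\beta}\sum_l(f_l\log8+b_l).$$

By (12), $\sum_lf_l\le\mu_{sum}$. Also $\sum_lb_l\le\mu_{sum}$, and $96(1+\log8)<300$. The backlog summed over the first $t$ slots is at most the total delay of the data admitted in them. This proves (c). □

### D. Derivation of Theorem 2

*The network.* Put

$$p=2\beta,\qquad \ell=\Big\lfloor\frac{\log(1/\epsilon)}{64\beta\epsilon}\Big\rfloor,\qquad M=\lceil\ell/\epsilon^2\rceil .$$

The quantity inside the floor exceeds 149, so $\ell\ge\log(1/\epsilon)/(65\beta\epsilon)$.

Take $M$ disjoint lines of $H$ links, with one session on each. Odd links are *fast*. They have rate $\lceil1/(p\epsilon)\rceil$ when ON and rate 0 when OFF, and they are ON with probability $p$, independently over links and slots. Even links are *slow* and have rate 1. In each slot the controller activates either all fast links or all slow links.

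A fair coin is a background rule with parameter $\beta$. Activating the fast links with probability $\epsilon$ supports rate $1-\epsilon$ on each line. Thus $(1-\epsilon)M\le g^*\le M$.

*Idle capacity.* We may assume $\overline U<\infty$. Then the expected total backlog is bounded along some sequence of times $t_n\to\infty$. Write $\langle\cdot\rangle$ for expectation averaged over $0\le t\le t_n-\ell$.

The expected amount delivered by time $t_n$ is at least $(1-2\epsilon-o(1))Mt_n$, and each delivered bit crosses every slow link of its line. Define the *idleness* of a slow link in a slot as 1 minus the amount it carries. Its average over slow links and slots is at most $2\epsilon+o(1)$.

Let $\Phi(t)$ be the set of slots in $[t,t+\ell)$ in which the fast links are active. All slow links are idle in these slots, so Markov's inequality gives

$$\big\langle\mathbf 1\{|\Phi(t)|>8\epsilon\ell\}\big\rangle\le1/4+o(1). \tag{14}$$

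*Starvation.* There are $J=MH/2$ slow links. Call one *low* at time $t$ if at most $\ell/2$ data is waiting at its transmitter. Call it *starved* if it is low and the preceding fast link is OFF throughout $\Phi(t)$. Let $\lambda(t)$ and $\zeta(t)$ be the fractions of slow links that are low and starved, respectively.

A starved link has total idleness at least $\ell/2$ in $[t,t+\ell)$. Hence

$$\langle\zeta(t)\rangle\le4\epsilon+o(1). \tag{15}$$

For a fixed set $\Phi\subset[t,t+\ell)$, let $\zeta_\Phi(t)$ be the fraction of slow links that are low and whose preceding link is OFF throughout $\Phi$. By causality, the backlogs at time $t$ are independent of the channel states from slot $t$ on. Given these backlogs, $\zeta_\Phi(t)$ is an average of $J$ independent indicators, with mean $\lambda(t)(1-p)^{|\Phi|}$. Hoeffding's lemma and the standard bound on a maximum of sub-Gaussian variables give

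$$\mathbb E\max_\Phi\big|\zeta_\Phi(t)-\lambda(t)(1-p)^{|\Phi|}\big|\le\sqrt{\frac{(\ell+1)\log2}{2J}}\le\epsilon. \tag{16}$$

The maximum is over all $2^\ell$ sets, so it covers the adaptively chosen set $\Phi(t)$.

If $|\Phi|\le8\epsilon\ell$, then $(1-p)^{|\Phi|}\ge e^{-16p\epsilon\ell}\ge\sqrt\epsilon$. Combining (14)–(16) yields

$$4\epsilon\ge\sqrt\epsilon\,\big(\langle\lambda(t)\rangle-1/4\big)-\epsilon-o(1).$$

Therefore $\langle\lambda(t)\rangle\le1/4+5\sqrt\epsilon+o(1)\le1/2+o(1)$. Every slow link that is not low has more than $\ell/2$ data waiting. Thus $\overline U\ge J\ell/4=MH\ell/8$, which implies (6). □

## V. Scheduling With Arbitrary Inputs and Indivisible Packets

### A. Arbitrary Input Rates

Suppose session $i$ receives $\alpha_i(t)$ new data in slot $t$, which must be admitted or rejected at once. Assume that the pair $(S(t),\alpha(t))$ is i.i.d. over slots and takes finitely many values. Let $\alpha_i(t)$ have mean $\lambda_i>0$ and peak $\alpha_i^{max}$. The vector $\lambda$ may lie inside or outside $\Lambda$.

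**Corollary 1.** *There is a policy for which Theorem 1(a) holds with the added constraint $r\le\lambda$ in (1). Bound (4) holds with $H_i$, $\beta_i$, and $C_0$ replaced by $H_i+1$, $\min\{\beta_i,\lambda_i/\alpha_i^{max}\}$, and $o(t)$.*

*Proof:* Give each session a fictitious backlogged source, joined to its real source by a non-interfering link of rate $\alpha_i(t)$. The capacity region becomes $\{r\in\Lambda:r\le\lambda\}$. Run PAR, and admit in each slot the amount that the fictitious link carries.

The data waiting at a fictitious source at time $t$ consists of $O(t^{2/3})$ from the current frame and a leftover of bounded expectation. Real and fictitious admissions thus differ by $o(t)$ in expectation, and Theorem 1 applies. □

### B. Indivisible Packets

PAR serves a small session by sending small fragments. The next result shows that the average delay bound does not depend on fragmentation.

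**Theorem 3.** *In the setting of Theorem 1, suppose that data consists of indivisible unit packets and that link rates are integers. Suppose also that admissions per slot are not capped and that $\beta$ is known. There is a policy, with two queues per link and centrally computed reservations, that satisfies Theorem 1(a) and*

$$D_i(t)\le C\,\frac{H_i\log(1/\epsilon)}{\epsilon\beta}\;t\bar r_i(t)+C_0$$

*for all $i$ and $t$. Here $C$ is an absolute constant and $C_0$ does not depend on $t$.*

We keep the planning, resource allocation, and leftover rules of PAR, including the limits $R_n^{max}$ in (3). Proportional sharing is replaced by time stamps, as in coordinated deadline scheduling [19]. The stamps come from a simulated product-form network, an idea used in [10], [20].

Measure time from the start of frame $k$, and put

$$c_l=f_l+\frac{\epsilon\beta\mu_l^{max}}{16},\qquad \delta=\frac\epsilon{32},\qquad \theta=\frac{\delta\beta}8,\qquad d_0=\frac1\theta\log\frac{120}\delta .$$

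For a good plan, (12) gives $\mathbb E\nu_l\ge c_l+\delta(c_l+\beta\mu_l^{max})$. Lemma 1 and Jensen's inequality then give

$$\mathbb Ee^{-\theta\nu_l(t)/c_l}\le e^{-\theta(1+\delta/2)}. \tag{17}$$

*Reservations.* Before the frame, simulate a continuous-time network using fresh randomness. Customers arrive on route $P$ as a Poisson process of rate $a_P$. For each link $l$ on its route, a customer waits for time $d_0$ and then brings one unit of work to a processor sharing server of speed $c_l$.

We use the product-form theorem for symmetric queues [21, Ch. 3], which holds for general service times [22]. Because $f_l<c_l$, this network has a stationary version, and the mean time spent at server $l$ is $1/(c_l-f_l)$ for every route. We simulate that version. Since $\mu_l^{max}\ge1$, a customer of session $i$ has mean total sojourn time at most

$$H_i\big(d_0+16/(\epsilon\beta)\big). \tag{18}$$

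For each customer that arrives at a time $a\in[0,k^2)$ and has total sojourn time at most $k/2$, admit one packet in slot $\lfloor a\rfloor$. At each link $l$ of its route, give the packet a *reservation* $\sigma_l\in c_l^{-1}\mathbb Z$ within the customer's stay at server $l$.

The reservations at each link can be chosen distinct. Indeed, a closed interval that contains $n$ complete stays has length at least $n/c_l$, so it contains at least $n$ grid points. Applying this to each component of a union of stays verifies Hall's matching condition.

Consecutive reservations of a packet are at least $d_0$ apart, and the first is at least $\lfloor a\rfloor+1$. In slot $t$, link $l$ sends up to $\nu_l(t)$ of the waiting packets that have $\sigma_l\le t$, earliest reservation first.

**Lemma 5.** *Condition on a good plan and on the reservations, and let this service rule continue indefinitely. For every packet, every link $l$ on its route, and every integer $t$,*

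$$\Pr[\text{the packet has not crossed }l\text{ before slot }t]\le e^{-\theta(t-\sigma_l-d_0)}. \tag{19}$$

*Proof:* We use induction on $t$, simultaneously for all packets and links. The claim is trivial when $t\le\sigma_l+d_0$.

Call a packet *ready* for $l$ at time $w$ if $\sigma_l\le w$ and it has crossed the preceding link, if any, before slot $w$. A ready packet stays ready. The induction hypothesis and the spacing of reservations give, for all integers $w<t$,

$$\Pr[\text{not ready at }w]\le e^{-\theta(w-\sigma_l)}. \tag{20}$$

Tag a packet with reservation $v$ at link $l$. Call a packet *senior* if its reservation at $l$ is at most $v$. Each senior has a distinct index $u\ge0$, with reservation $v-u/c_l$. Put $z=\theta/c_l\le1$.

Let $\mathcal E(w,j)$ be the event that, at time $w$, the tagged packet is not ready and at least $j+1$ seniors are not ready. We claim that for integers $j\ge0$ and $w<t$,

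$$\Pr[\mathcal E(w,j)]\le2e\cdot e^{-\theta(w-v)-zj}. \tag{21}$$

If $j\le1/z$, this follows from (20) for the tagged packet. Otherwise let $s=\lfloor1/z\rfloor+1$. On $\mathcal E(w,j)$, at least $s$ seniors of index at least $j+1-s$ are not ready. By (20) and Markov's inequality, this has probability at most

$$\frac{e^{-\theta(w-v)}\,e^{-z(j+1-s)}}{s(1-e^{-z})}.$$

Now (21) follows from $z(s-1)\le1$, $s\ge1/z$, and $1-e^{-z}\ge z/2$.

Suppose the tagged packet has not crossed $l$ before slot $t$. Let $w<t$ be the last slot in which link $l$ did not spend all of $\nu_l(w)$ on seniors, with $w=-1$ if there is none. Every senior that is ready at $w$ has crossed by the end of slot $w$. Hence neither the tagged packet nor any senior sent in slots $w+1,\dots,t-1$ was ready at $w$.

Let $n=\lfloor1/\theta\rfloor$, and choose $q\ge0$ with $t-(q+1)n\le w<t-qn$. Then

$$\mathcal E\Big(t-(q+1)n,\ \sum_{\tau=t-qn}^{t-1}\nu_l(\tau)\Big)$$

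occurs. For each fixed $q$, the sum is independent of readiness at time $t-(q+1)n$. Take a union bound over $q$, and use (17), (21), and $1/2\le\theta n\le1$. The probability in (19) is at most

$$\sum_{q\ge0}2e\cdot e^{-\theta(t-v)+\theta n-\theta\delta qn/2}\le2e^2e^{-\theta(t-v)}\sum_{q\ge0}e^{-\delta q/4}\le\frac{120}\delta e^{-\theta(t-v)} .$$

This equals the right side of (19). □

*Proof of Theorem 3:* By (18) and Markov's inequality, a customer arriving in $[0,k^2)$ is rejected with probability $O(1/k)$. The proof of Theorem 1(a) therefore applies unchanged.

All reservations are at most $k^2+k/2$. Lemmas 4 and 5 and a union bound over packets show that $\Pr[E_k]$ again decays exponentially. The number of packets in frames $1,\dots,k$ has moments polynomial in $k$. The clean-up argument of Section IV-C, together with the Cauchy–Schwarz inequality, shows that failures contribute a finite expected total delay.

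For a good plan, Lemma 5 bounds the conditional mean delay of a packet by its customer's sojourn time plus $d_0+1+1/\theta$. By (18), the mean of this quantity is at most an absolute constant times $H_i\log(1/\epsilon)/(\epsilon\beta)$. In all but finitely many frames the rejection probability is at most $1/2$, so counting only admitted packets costs at most a factor of 2. The earlier frames are absorbed into $C_0$. □

## VI. Distributed Control for Wireless Networks

The maximization (3) separates over source nodes once each session has found its cheapest route at prices $Z(j)$. Each price update involves only one link. The $k$ planning steps can be spread over the preceding frame, so their frequency tends to zero.

If $\Gamma_S$ is a product over groups of links, as in [1], each group can replay its own prices and choose its own mode. The proofs use only the mean rate of each link and independence across slots.

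Suppose each link conflicts with at most $K$ others and has mean rate at least $p\mu_l^{max}$ when free of conflicts. Following the random access scheme in [1, Sec. VII], let each link attempt with probability $1/(K+1)$ and transmit if no competitor attempts. This background rule has $\beta\ge p/(e(K+1))$. Theorem 1 then gives session $i$ average delay

$$O\Big(\frac{(K+1)H_i\log(1/\epsilon)}{p\,\epsilon}\Big)$$

in a network of any size.

As in [1], the maximum weight computation may be hard. Suppose $\mu^*$ is replaced by a fixed rule that attains a fraction $\eta$ of the maximum weight. Comparing with an optimum over $\eta\Lambda$ in Lemma 4 gives limiting utility at least $(1-\epsilon)\max_{r\in\eta\Lambda}g(r)$. The delay and backlog bounds are unchanged.

## VII. Conclusion

For channels that are i.i.d. over slots, a $1-\epsilon$ fraction of the fair rates can be delivered with long-run average delay $O(H\log(1/\epsilon)/(\epsilon\beta))$ for every session. In the parameter range of Theorem 2, no smaller order holds over all networks.

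Two questions remain. The start-up constant $C_0$ depends on the network, and we have not optimized convergence time. Also, the converse uses a scheduling constraint that couples all links, so it does not settle whether the logarithm is needed under local interference.
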